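# When Do Convex Optimization-Based Recursive Identification Algorithms Need Truncation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Zhao, and Chen identify stochastic systems by a gradient recursion for a general convex loss $\Phi$, kept bounded by expanding truncations. We ask for which losses the truncations can be removed. The boundary lies beyond the classical linear growth condition, at $\Phi'(t)\sim c\,t\log|t|$, and the constant $c$ matters although the step size $1/k$ vanishes. Let $\lambda(s)$ be the top Lyapunov exponent of the least-mean-squares (LMS) algorithm with constant gain $s$, and let $c^*=\inf\{s/\lambda(s):\lambda(s)>0\}$. For $c<c^*$, the untruncated estimates are strongly consistent under stationary ergodic data. For $c>c^*$ and regressors generated by a controllable linear system, such as an ARX system, they diverge with positive probability from every initial value. The exponential rate $v$ of divergence solves $\lambda(cv)=v$. We also give a sufficient condition that involves only the power of the regressor, with the best possible constant $3.591\ldots$.

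## I. Introduction

Many identification problems reduce to estimating $\theta^*\in\mathbb R^d$ in the stochastic regression

$$y_{k+1}=\theta^{*T}x_k+w_{k+1},\tag{1}$$

where $x_k$ and $y_{k+1}$ are observed and $w_{k+1}$ is noise. A convex loss $\Phi$ with subgradient $\varphi$ leads to the recursion

$$\theta_{k+1}=\theta_k+\frac1k\,x_k\,\varphi(y_{k+1}-\theta_k^Tx_k),\qquad k\ge1.\tag{2}$$

Ding, Zhao, and Chen [1] combine (2) with the expanding truncations of Chen and Zhu [2]: an estimate that leaves the current ball is reset to zero, and the ball is enlarged. Under mixing conditions they prove strong consistency for a wide class of losses of polynomial growth. Each reset discards the current estimate, so it is natural to ask which of these losses need the safeguard.

Standard convergence theorems for untruncated recursions assume an update of at most linear growth. This applies to the usual supermartingale argument [3], to the Borkar–Meyn theorem [4], and to the recent results of [5] for general noise moments. In the other direction, quartic objectives are known to cause blow-up from large initial values [6], and divergence of the constant-gain least-mean-fourth filter is studied in [7]. Further deterministic examples appear in [8]. For independent samples and locally Hölder gradients, Patel, Zhang, and Tian [9] show that the iterates either approach stationary points or diverge. To our knowledge, the boundary between the two outcomes has not been located.

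This paper locates it. Write

$$\bar c=\limsup_{|t|\to\infty}\frac{\varphi(t)}{t\log|t|},\qquad c=\lim_{|t|\to\infty}\frac{\varphi(t)}{t\log|t|}\in[0,\infty]\quad\text{when the limit exists}.$$

- First, for stationary ergodic data we prove that (2) is strongly consistent if $\bar c\,\mathbb E\|x_k\|^2<3.591\ldots$, and that this constant cannot be increased.
- Second, when $c$ exists we find the exact threshold $c^*$ for regressors generated by a controllable linear system.
- Third, we identify the possible rates of divergence.

The mechanism is as follows. If $\|\theta_k\|\approx e^{vk}$, the logarithm in $\varphi$ cancels the step size, and (2) acts like LMS with constant gain $cv$. The exponent $v$ then evolves as a second stochastic approximation, with mean field $\lambda(cv)-v$.

The main obstacle is that ARX regressors are dependent and receive new randomness in only some coordinates. We overcome it with an irreducibility property of LMS products that holds for every controllable system. Three general ideas are borrowed: rescaling at infinity [4], the use of irreducibility to obtain the top exponent in every direction [12], and the combination of attainability with a lock-in estimate [13], [14].

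Section II states the assumptions and studies $c^*$. Section III contains the main theorems, Section IV gives examples, and Section V concludes. The longer proofs are in the Appendix.

*Notation:* Norms are Euclidean or spectral, $\mathbb I_A$ is the indicator of $A$, and $C$ is a constant that may change between occurrences. The initial value $\theta_1$ is deterministic and arbitrary. With $z_k=\theta_k-\theta^*$, recursion (2) becomes

$$z_{k+1}=z_k+\frac1kx_k\varphi(e_k),\qquad e_k=w_{k+1}-x_k^Tz_k.\tag{3}$$

We write $\mathcal B_{k,n}(M)$ for the event that $\|x_j\|\le M$ and $|w_{j+1}|\le M$ for $k\le j<k+n$.

## II. The Critical Constant

We use the following assumptions.

- **A1)** $\Phi$ is convex on $\mathbb R$, $\Phi(t)>\Phi(0)=0$ for $t\ne0$, and $\varphi(t)$ is a subgradient of $\Phi$ at $t$. Thus $\varphi$ is nondecreasing and $t\varphi(t)\ge0$.
- **A2)** $\{(x_k,w_{k+1})\}$ is strictly stationary and ergodic, with finite moments of some order $p>2$. Moreover, $\mathbb Ex_k=0$, $\mathbb Ex_kx_k^T>0$, and $w_{k+1}$ is independent of $x_k$ and has a density that is positive near the origin.

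For divergence we specialize A2).

- **A3)** $\{x_k\}_{k\in\mathbb Z}$ is the stationary solution of
$$x_{k+1}=Fx_k+G\xi_{k+1},\tag{4}$$
where $F$ has spectral radius below one and $(F,G)$ is controllable. The vectors $\xi_k$ are i.i.d. Their entries are independent and centered, with bounded densities and finite moments of some order $p>2$. The first entry is $w_k$, and its density is positive on $\mathbb R$.

**Remark 1.** A3) implies A2). It covers stable ARX and FIR systems with such noises and inputs, as well as i.i.d. Gaussian regressors. Put $\mathcal F_k=\sigma(\xi_j,\ j\le k)$. We use two consequences of A3):

- $x_k$ has a bounded density. To see this, choose $d$ independent columns of the controllability matrix and condition on all the other noise entries.
- For $\mathcal F_{k-1}$-measurable $b$ with $G^Tb\ne0$, the conditional density of $b^Tx_k$ given $\mathcal F_{k-1}$ is at most $C/\|G^Tb\|$.

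For $s\geq0$, define the LMS transition matrices and their top Lyapunov exponent by

$$P_{k,n}(s)=(I-sx_{k+n-1}x_{k+n-1}^T)\cdots(I-sx_kx_k^T),\qquad \lambda(s)=\inf_n\frac1n\mathbb E\log\|P_{1,n}(s)\|.$$

By the Furstenberg–Kesten theorem [11], $n^{-1}\log\|P_{1,n}(s)\|\to\lambda(s)\in[-\infty,\infty)$ a.s. We set $\lambda(\infty)=\infty$ and, with $\inf\emptyset=\infty$,

$$c^*=\inf\Big\{\frac{s}{\lambda(s)}:\ 0<s<\infty,\ \lambda(s)>0\Big\}.\tag{5}$$

Let $c_0=\min_{v>0}(1+e^v)/v=3.591\ldots$, which satisfies $c_0\log c_0=1+c_0$. With $H(y)=\log\max\{1,y-1\}$, we have

$$\log\|I-sxx^T\|\le H(s\|x\|^2)\le s\|x\|^2/c_0.\tag{6}$$

**Proposition 1.** Under A2), $c^*\ge c_0/\mathbb E\|x_1\|^2$. Under A3), also $c^*<\infty$.

*Proof.* The first claim follows from (6). Taking determinants gives

$$d\,\lambda(s)\ge\log s+\mathbb E\log\big|\|x_1\|^2-1/s\big|.$$

For $s\ge1$ and $\varepsilon\le1$, the shell $\{x:|\|x\|^2-1/s|\le\varepsilon\}$ has volume at most $C\sqrt\varepsilon$. Under A3) the last expectation is therefore bounded below, and $\lambda(s)\to\infty$. ∎

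A *loop* is a trajectory $x_0,\dots,x_r$ of (4) with deterministic inputs and $x_0=x_r=0$. Its *matrix* is $P_{1,r}(s)$.

**Proposition 2.** If $(F,G)$ is controllable and $s>0$, then $\{0\}$ and $\mathbb R^d$ are the only subspaces invariant under all loop matrices.

*Proof.* See Appendix B. ∎

It follows that no direction chosen from past data can avoid the top exponent.

**Proposition 3.** Assume A3), and let $0<s<\infty$ and $\lambda'<\lambda(s)$. Then

$$g_n(x)=\sup_{\|u\|=1}\mathbb P\big(\|P_{1,n}(s)u\|<2e^{n\lambda'}\mid x_0=x\big)$$

satisfies $\mathbb Eg_n(x_0)\to0$ as $n\to\infty$.

*Proof.* See Appendix C. ∎

## III. Convergence and Divergence of the Recursive Estimates

### A. Stationary ergodic data

Throughout this part, A1) and A2) hold and $\bar c<\infty$. Fix $c'>\bar c$ and $T>1$ such that $\varphi(t)/t\le c'\log|t|$ for $|t|\ge T$. Put $s_k=\varphi(e_k)/(ke_k)$ if $|e_k|\ge T$, and $s_k=0$ otherwise. Define

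$$L_k=\log(\|z_k\|+k^2),\qquad v_k=L_k/k.$$

By the Borel–Cantelli lemma, almost surely

$$\|x_k\|+|w_{k+1}|\le k^{1/p}\quad\text{for all large }k.\tag{7}$$

**Lemma 1.** Almost surely, for all large $k$,

$$L_{k+1}-L_k\le H(s_k\|x_k\|^2)+\frac4k,\qquad 0\le s_k\le c'\,\frac{L_k+\log k}k\le2c'v_k.\tag{8}$$

*Proof.* By (7), $|e_k|\le ke^{L_k}$. Since $L_k\ge2\log k$, the bounds on $s_k$ follow. The vector $z_{k+1}-(I-s_kx_kx_k^T)z_k$ equals $s_kx_kw_{k+1}$ if $|e_k|\ge T$, and is $O(\|x_k\|/k)$ otherwise. Its norm is thus eventually at most $L_k$. Now use (6) and the inequality $L_k+2k+1\le4e^{L_k}/k$. ∎

**Lemma 2.** Suppose $c<\infty$ exists, and let $v,M,\eta>0$ and $n\ge1$. There are deterministic $\delta>0$ and $k_0$ such that, for any solution of (3),

$$\|z_{k+n}-P_{k,n}(cv)z_k\|\le\eta\|z_k\|$$

whenever $k\ge k_0$, $|k^{-1}\log\|z_k\|-v|<\delta$, and $\mathcal B_{k,n}(M)$ occurs.

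*Proof.* Put $r=\|z_k\|$ and $f_j(y)=\varphi(w_{j+1}+ry)/(jr)$ for $k\le j<k+n$. Then

$$z_{j+1}/r=z_j/r+x_jf_j(-x_j^Tz_j/r).$$

As $k\to\infty$ and $k^{-1}\log r\to v$, we have $f_j(y)\to cvy$ for each $y$, uniformly in $|w_{j+1}|\le M$. Since $f_j$ is monotone, the convergence is uniform for bounded $y$. Composing the $n$ steps proves the claim. ∎

The next lemma rules out any behavior between convergence and exponential growth.

**Lemma 3.** There is a deterministic $V>1$ such that $\limsup v_k\le V$ a.s., and $z_k\to0$ a.s. on the event $\{\liminf v_k<1/V\}$.

*Proof.* See Appendix D. ∎

**Theorem 1.** Assume A1), A2), and $\bar c<\infty$.

(a) Almost surely, either $\theta_k\to\theta^*$ or
$$0<\liminf_k k^{-1}\log\|\theta_k\|\le\limsup_k k^{-1}\log\|\theta_k\|<\infty.\tag{9}$$

(b) If $\bar c\,\mathbb E\|x_1\|^2<c_0$, then $\theta_k\to\theta^*$ a.s.

(c) If $c$ exists, then a.s. on (9) every limit point $v$ of $k^{-1}\log\|\theta_k\|$ satisfies $\lambda(cv)\ge v$. In particular, $\theta_k\to\theta^*$ a.s. if $c<c^*$.

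*Proof.* Part (a) follows from Lemma 3.

For (b), choose $c'$ with $c'\mathbb E\|x_1\|^2<c_0$. On (9) we have $\log k=o(L_k)$, so (6) and (8) give

$$\log L_{k+1}-\log L_k\le\frac{(c'+o(1))\|x_k\|^2/c_0+o(1)}k.$$

The ergodic theorem and summation by parts yield $\limsup\log L_k/\log k<1$, which contradicts (9).

For (c), fix $v>0$ with $\lambda(cv)<v$, and choose $v'$ with $\max\{\lambda(cv),0\}<v'<v$. Consider the stationary ergodic sequence

$$Y_k=\mathbb I_{\mathcal B_{k,n}(M)}\log\big(\|P_{k,n}(cv)\|+\eta\big)+\mathbb I_{\mathcal B_{k,n}(M)^c}\sum_{j=k}^{k+n-1}H(4c'v\|x_j\|^2).$$

Choosing first $n$, then $\eta$ small, and then $M$ large gives $\mathbb EY_k<nv'$.

Let $J\subset(v',2v)$ be a sufficiently small open interval around $v$. If $v_k,\dots,v_{k+n}\in J$, then $L_j=\log\|z_j\|+o(1)$ at these times. Lemmas 1 and 2 give $L_{k+n}-L_k\le Y_k+o(1)$, and hence

$$v_{k+n}-v_k=\frac{L_{k+n}-L_k-nv_k}{k+n}\le\frac{Y_k-nv'+o(1)}{k+n}.$$

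Also, $\limsup(v_{k+1}-v_k)\le0$ by (7), (8), and Lemma 3. Corollary A1 shows that $J$ a.s. contains no limit point of $v_k$. Countably many such intervals cover $\{v>0:\lambda(cv)<v\}$.

Finally, $\lambda(cv)\ge v>0$ implies $c\ge cv/\lambda(cv)\ge c^*$. ∎

### B. Regressors generated by a linear system

We add a regularity condition, which holds for all the losses listed in [1].

- **A1')** A1) holds, and for large $|t|$ the function $\varphi$ is continuously differentiable with $|t|\varphi'(t)\le K|\varphi(t)|$ for a constant $K$.

Throughout this part, A1') and A3) hold and $c\in[0,\infty]$ exists.

A *solution started at time $m-1$* is a sequence $\{z_k\}_{k\ge m-1}$ satisfying (3), where $m\ge2$ and $z_{m-1}$ is any $\mathcal F_{m-1}$-measurable vector. For $k\ge m$, define the $\mathcal F_{k-1}$-measurable vectors

$$\hat z_k=z_{k-1}+\frac{x_{k-1}\varphi(-x_{k-1}^Tz_{k-1})}{k-1},\qquad \hat u_k=\frac{\hat z_k}{\|\hat z_k\|}.$$

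A single step can nearly cancel a large error. We control this possibility through a number $\kappa_k\in[0,1]$.

- If $d\ge2$, then $\kappa_k$ is the sine of the angle between $\hat u_k$ and $x_k$.
- If $d=1$, then $\kappa_k=\min\{1,|1-\tau_k(x_k)|\}$, where $\tau_k(x)=|x\varphi(-x\hat z_k)|/(k|\hat z_k|)$.

When $\hat z_k=0$, take $\kappa_k=1$ and a fixed unit vector $\hat u_k$. Put $\ell_k=\log(2/\kappa_k)$, and call time $k$ *regular* if

$$\|z_k-\hat z_k\|\le k^{-9}\|z_k\|\quad\text{and}\quad\|z_{k+1}\|\ge e^{-\ell_k}\|z_k\|.$$

In Lemmas 4 and 5, the constants and the functions $\psi$ and $g$ do not depend on the solution or on its starting time.

**Lemma 4.** (a) There is $\psi\ge0$ with $\mathbb E\psi(x_0)<\infty$ such that

$$\mathbb P(\kappa_k\le\varepsilon)\le C\varepsilon^{1/4},\qquad \mathbb E[\ell_k^2\mid\mathcal F_{k-1}]\le\psi(x_{k-1}).$$

(b) For each $b>0$ there is $k_0$ such that a time $k\ge k_0$ is regular whenever $\mathcal B_{k-1,2}(k)$ occurs, $\kappa_k\ge2k^{-8}$, and $\|z_k\|\ge\max\{e^{bk},\,k^{-8}\|z_{k-1}\|\}$.

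*Proof.* See Appendix E. ∎

**Lemma 5.** Let $v,\beta>0$ and $0<\lambda'<\lambda(cv)$. There are $n$, $k_0$, $\delta\in(0,v/2]$, and $g\ge0$ with $\mathbb Eg(x_0)<\beta$, such that every solution admits events $E_k\in\mathcal F_{k+n}$ with the following properties.

(a) $\mathbb P(E_k^c\mid\mathcal F_{k-1})\le g(x_{k-1})$.

(b) Suppose $k\ge k_0$, $E_k$ occurs, and every $j\in[k,k+n)$ is regular with $|j^{-1}\log\|z_j\|-v|<\delta$. Then $\|z_{k+n}\|\ge e^{n\lambda'}\|z_k\|$.

*Proof.* See Appendix F. ∎

**Lemma 6.** Let $0<v<\lambda(cv)$. There are $\delta\in(0,v/2]$ and deterministic $\pi_m\to0$ such that, for every solution started at time $m-1$, the following holds outside an event of probability at most $\pi_m$. If

$$\|z_i\|\ge\max\big\{e^{(v-\delta/2)i},\ \|z_{i-1}\|/2\big\}\tag{10}$$

for some $i\ge m$, then $\liminf_kk^{-1}\log\|z_k\|>v+\delta/2$.

*Proof.* See Appendix G. ∎

**Theorem 2.** Assume A1') and A3), and let $c\in[0,\infty]$ exist. Then $0<c^*<\infty$, and the following statements hold for every initial value $\theta_1$.

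(a) If $c<c^*$, then $\theta_k\to\theta^*$ a.s.

(b) If $c>c^*$, then $\liminf_kk^{-1}\log\|\theta_k\|>0$ with positive probability.

(c) If $c<\infty$, then a.s. either $\theta_k\to\theta^*$, or (9) holds and every limit point $v$ of $k^{-1}\log\|\theta_k\|$ solves $\lambda(cv)=v$. If $c=\infty$, then $k^{-1}\log\|\theta_k\|\to\infty$ a.s. on the event in (b).

*Proof.* The bounds on $c^*$ and part (a) follow from Proposition 1 and Theorem 1.

For (b), definition (5) provides $v$ with $0<v<\lambda(cv)$. Fix $m>d+3$ with $\pi_m<1/2$. We perturb finitely many noise values so that (10) holds at time $m$ while the later data stay unchanged.

*Step 1) The perturbation.* Let $1=\chi_0,\chi_1,\dots,\chi_d$ be the coefficients of the characteristic polynomial of $F$, in order of decreasing degree. Let $G_1$ be the first column of $G$, and define

$$\bar x_0=0,\qquad \bar x_{j+1}=F\bar x_j+\chi_jG_1.$$

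By the Cayley–Hamilton theorem, $\bar x_{d+1}=0$. Let $r\ge1$ be the first positive index with $\bar x_r=0$, and set $k_1=m-1-r$.

Add $t\chi_j$ to $w_{k_1+j+1}$ for $0\le j<r$. This adds $t\bar x_j$ to $x_{k_1+j}$ and leaves $(x_k,w_{k+1})$ unchanged for $k\ge m-1$. The resulting errors $z_k^t$ therefore form a solution started at time $m-1$.

*Step 2) The perturbed error is large.* Since $c>0$, we have $\varphi(e)/e\to\infty$ as $|e|\to\infty$. Given $k$ and $x\ne0$, choose $T$ with $\varphi(e)/e\ge4k/\|x\|^2$ for $|e|\ge T$. Then $z'=z+x\varphi(w-x^Tz)/k$ satisfies

$$\|z'\|\ge\|z\|-2(|w|+T)/\|x\|.\tag{11}$$

Indeed, the update changes only the component along $x$. If $|x^Tz|<2(|w|+T)$, this gives (11) directly. Otherwise the change in $x^Tz$ has the opposite sign to $x^Tz$ and magnitude at least $2|x^Tz|$, so $\|z'\|\ge\|z\|$.

Let $t\to\infty$. Since $x_{k_1}\ne0$ a.s., we have $\|z^t_{k_1+1}\|\to\infty$. At times $k_1<k<m-1$ the regressor has exact order $t$ and the noise is $O(t)$. At time $m-1$ both are fixed. By (11), each of these steps lowers the norm by at most $O(1)$. Hence $z^t$ satisfies (10) at $i=m$ with probability tending to one.

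*Step 3) Change of measure.* By Lemma 6, for some deterministic $t$ the event in (b) has positive probability under the perturbed noise. Since $w_k$ has an everywhere positive density, the perturbed and original laws of $\{\xi_k\}$ are equivalent. This proves (b).

For (c), fix $v$ with $0<v<\lambda(cv)$ and take $\delta$ from Lemma 6. Suppose $\limsup k^{-1}\log\|z_k\|>v-\delta/2$. For each $k$ with $\|z_k\|\ge e^{(v-\delta/2)k}$, take $i\le k$ maximizing $\|z_i\|$. This shows that (10) holds for infinitely many $i$.

The actual error sequence is a solution started at every time, so we may let $m\to\infty$ in Lemma 6. Thus $(v-\delta/2,v+\delta/2)$ a.s. contains no limit point of $k^{-1}\log\|z_k\|$. Countably many such intervals cover $\{v:0<v<\lambda(cv)\}$. For $c=\infty$ this set is $(0,\infty)$, which proves the claim. For $c<\infty$, combine the conclusion with Theorem 1(a) and (c). ∎

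**Remark 2.** The closest results compare as follows.

- The theorems in [1] use truncations and geometric $\phi$-mixing. Theorem 1 needs neither, and it allows nonsmooth losses and asymmetric noise. It does assume strict stationarity, whereas [1] assumes only time-invariant marginals.
- The Lipschitz hypotheses of [4] and [5] exclude every loss with $c>0$.
- Theorem 1(a) parallels the dichotomy in [9], which treats more general objectives with independent samples. For model (1), Theorem 2 determines when divergence occurs and how fast it is.

## IV. Examples

*Example 1) The losses in [1].* The Huber, Log-cosh, and Quantile losses have $c=0$, as do the losses $|t|^l$ with $1\le l\le2$. Under A2), none of them needs truncation.

For $|t|^l$ with $l>2$ we have $c=\infty$. The ARX systems simulated in [1] satisfy A3) in steady state. On these systems, recursion (2) with any $l>2$ diverges superexponentially with positive probability, even if $\theta_1=\theta^*$.

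*Example 2) Gaussian regressors.* Let $\Phi(t)=\frac c4t^2\log(1+t^2)$ with $0<c<\infty$. Let $x_k$ be i.i.d. $\mathcal N(0,I_d)$, with independent Gaussian noise. The truncated algorithm converges for every $c$ by [1, Theorem 3]. The untruncated one changes behavior at $c^*$, although $c$ merely rescales the loss.

Rotational invariance gives the known formula (see [10])

$$\lambda(s)=\tfrac12\mathbb E\log\big[(1-sZ^2)^2+s^2Z^2S\big],$$

where $Z\sim\mathcal N(0,1)$ and $S\sim\chi^2_{d-1}$ are independent. Consequently,

$$\lim_{d\to\infty}\sqrt d\,c^*=\inf_{\sigma>0}\frac{2\sigma}{\mathbb E\log(1+\sigma^2Z^2)}.\tag{12}$$

To prove (12), write $1/(\sqrt d\,c^*)=\sup_\sigma\lambda(\sigma/\sqrt d)/\sigma$. Jensen's inequality in $S$ gives

$$\lambda(\sigma/\sqrt d)\le\tfrac12\mathbb E\log\big[1+\sigma^2Z^2(1+Z^2/d)\big]\le\tfrac12\mathbb E\log(1+\sigma^2Z^2)+C\sigma/d,$$

where the second step uses the Lipschitz continuity of $y\mapsto\log(1+y^2)$. For the matching lower bound, fix $\sigma$. Subtract $\log(\sigma^2Z^2S/d)$ from the logarithm in the formula for $\lambda$, apply Fatou's lemma to the nonnegative difference, and use $\mathbb E\log(S/d)\to0$.

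Thus the exact threshold has order $d^{-1/2}$, while the power condition in Theorem 1(b) gives only $c_0/d$.

*Example 3) Optimality of $c_0$.* Take the same loss and noise with $d=1$. Let $x_k$ be i.i.d. uniform on $\{1\le|x|\le1+\varepsilon\}$. Then

$$\lambda(1+c_0)=\mathbb E\log|1-(1+c_0)x_1^2|\ge\log c_0,$$

so $c^*\le(1+c_0)/\log c_0=c_0$. Since $\mathbb Ex_1^2\le(1+\varepsilon)^2$, Theorem 2(b) shows that no larger constant can replace $c_0$ in Theorem 1(b).

## V. Concluding Remarks

For the step size $1/k$, truncation becomes necessary at losses of order $t^2\log|t|$, and the critical coefficient is set by the instability of constant-gain LMS on the same regressors. The value $c=c^*$ is not decided here. Exact criteria for losses without a limit $c$, and for other step sizes, also remain open.

## Appendix A. Technical Lemmas

**Lemma A1.** Let $n\ge1$, $\varepsilon,\mu>0$, and $-\infty<a<b\le\infty$. Let $U_k$ and $\zeta_k$, $k\ge m$, be real numbers with $\max\{U_m,a\}+(n+2)\varepsilon<b$. Assume:

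(i) $U_{k+1}\le\max\{U_k,a\}+\varepsilon$ whenever $U_m,\dots,U_k<b$;

(ii) $U_{k+n}-U_k\le\zeta_k/k$ whenever $U_m,\dots,U_{k+n}<b$ and $U_k,\dots,U_{k+n}>a$;

(iii) $\sum_{k=i}^j(\zeta_k+\mu)/k\le\varepsilon$ for all $j\ge i\ge m$.

Then $\limsup U_k\le a+(n+1)\varepsilon$.

*Proof.* Suppose $U_m,\dots,U_j<b$ and $U_i,\dots,U_j>a$. We claim that

$$U_j-U_i\le n\varepsilon-\frac\mu n\sum_{k=i}^{j-n}\frac1k.\tag{13}$$

For $j-i<n$, this follows from (i). Otherwise (i) gives

$$\sum_{k=i}^{j-n}(U_{k+n}-U_k)=\sum_{r=0}^{n-1}(U_{j-r}-U_{i+r})\ge n(U_j-U_i)-n(n-1)\varepsilon,$$

and (ii) and (iii) give (13).

Taking $i$ minimal yields $U_j\le\max\{U_m,a\}+(n+1)\varepsilon$, and hence $U_{j+1}<b$. The latter also holds if $U_j\le a$. By induction, the sequence stays below $b$. By (13), every excursion above $a$ is finite. All excursions except possibly the first start at or below $a+\varepsilon$, so (13) proves the result. ∎

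Suppose the averages of $\zeta_k$ tend to $-2\mu<0$. Summation by parts gives

$$\sum_{k=i}^j\frac{\zeta_k+2\mu}k\le o(1)\Big(2+\sum_{k=i}^j\frac1k\Big)\quad\text{as }i\to\infty,\text{ uniformly in }j.\tag{14}$$

Thus (iii) holds for any $\varepsilon>0$ once $m$ is large, and we obtain the following corollary.

**Corollary A1.** Suppose $\limsup(U_{k+1}-U_k)\le0$ and the averages of $\zeta_k$ have a negative limit. Suppose also that $U_{k+n}-U_k\le\zeta_k/k$ for all large $k$ with $U_k,\dots,U_{k+n}\in(a,b)$. If $b=\infty$ or $\liminf U_k<b$, then $\limsup U_k\le a$.

**Lemma A2.** Assume A3). For $k\ge m$, let $Y_k$ be $\mathcal F_{k+n}$-measurable, with $\mathbb EY_k^2\le C_1$ and $\mathbb E[Y_k\mid\mathcal F_{k-1}]\le g(x_{k-1})$. Suppose $g\ge0$ and $\mathbb Eg(x_0)<\beta$. Then, for $\varepsilon>0$,

$$\mathbb P\Big(\sup_{j\ge i\ge m}\sum_{k=i}^j\frac{Y_k-\beta}k>\varepsilon\Big)\to0\quad\text{as }m\to\infty,$$

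uniformly over all such sequences.

*Proof.* On each residue class modulo $n+1$, the variables $Y_k-\mathbb E[Y_k\mid\mathcal F_{k-1}]$ are martingale differences. By Doob's inequality, their contribution exceeds $\varepsilon/2$ with probability $O(1/m)$. The remaining sum is at most $\sum_{k=i}^j(g(x_{k-1})-\beta)/k$, which is controlled by the ergodic theorem and (14). ∎

## Appendix B. Proof of Proposition 2

The case $d=1$ is trivial. Let $d\ge2$. Scaling the inputs reduces the problem to $s=1$. Write $A(x)=I-xx^T$.

Heymann's lemma [15] states that $(F+GK_0,q_1)$ is controllable for some matrix $K_0$ and some $q_1$ in the range of $G$. By pole placement, we may also take $F+GK_0$ nilpotent. The vectors $q_i=(F+GK_0)^{i-1}q_1$, $1\le i\le d$, then form a basis. Every scalar input sequence generates a trajectory of (4) from rest, with current state

$$x=\eta_1q_1+\dots+\eta_dq_d,$$

where $\eta_1,\dots,\eta_d$ are the last $d$ inputs, newest first and padded with zeros. Restrict the inputs to an open interval around zero so small that $\|x\|<1$. All factors $A(x)$ are then invertible.

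*Step 1) Transport of an invariant subspace.* Let $W$ be invariant under all loop matrices. Consider a path from rest whose last $d-1$ inputs are $\sigma$, and let $P$ be its matrix. Appending $d$ zero inputs closes the loop and multiplies $P$ by a matrix $D(\sigma)$ that depends only on $\sigma$. Hence $PW=D(\sigma)^{-1}W=:W(\sigma)$. In particular, $W(0)=W$ and

$$A(x)\,W(\eta_2,\dots,\eta_d)=W(\eta_1,\dots,\eta_{d-1}).\tag{15}$$

*Step 2) Varying the oldest input.* Fix $\sigma=(\eta_2,\dots,\eta_d)$ and $z\in W(\sigma)$. Let $\sigma_t$ be obtained by adding $t$ to $\eta_d$, and put $z(t)=D(\sigma_t)^{-1}D(\sigma)z\in W(\sigma_t)$. The right side of (15) does not depend on $\eta_d$, so

$$A(x)^{-1}A(x+tq_d)z(t)\in W(\sigma).$$

Differentiating at $t=0$ gives

$$z'(0)-A(x)^{-1}(xq_d^T+q_dx^T)z\in W(\sigma).\tag{16}$$

Neither $z'(0)$ nor $W(\sigma)$ depends on $\eta_1$. The expression in (16) is rational in $\eta_1$, so the inclusion persists for all large $\eta_1$. Since $A(x)^{-1}=I+xx^T/(1-\|x\|^2)$, as $\eta_1\to\infty$ we have

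$$A(x)^{-1}x\to0,\qquad A(x)^{-1}q_d\to h:=q_d-\frac{q_1^Tq_d}{\|q_1\|^2}q_1\ne0.$$

Dividing (16) by $\eta_1$ and passing to the limit yields $(q_1^Tz)h\in W(\sigma)$.

Thus, for each $\sigma$, either $q_1\perp W(\sigma)$ or $h\in W(\sigma)$. Each alternative is the vanishing of a rational vector function of $\sigma$. Hence one of them holds for all $\sigma$.

*Step 3) The two alternatives.* Suppose $q_1\perp W(\sigma)$ for all $\sigma$. For $z\in W(\eta_2,\dots,\eta_d)$, relation (15) gives $(q_1^Tx)(x^Tz)=0$. The first factor vanishes for at most one value of $\eta_1$. By continuity, $x^Tz=0$, and so $A(x)z=z$. A vector in $W$ is therefore unchanged along every path from rest and is orthogonal to all its states. These states span $\mathbb R^d$, so $W=\{0\}$.

Suppose instead that $h\in W(\sigma)$ for all $\sigma$. Then

$$(x^Th)x=h-A(x)h\in W(\eta_1,\dots,\eta_{d-1}).$$

Since $q_d^Th\ne0$, the scalar $x^Th$ vanishes for at most one value of $\eta_d$. By continuity, $x\in W(\eta_1,\dots,\eta_{d-1})$. A subspace containing $x$ is invariant under $A(x)^{-1}$, so $W(\eta_2,\dots,\eta_d)=W(\eta_1,\dots,\eta_{d-1})$ by (15). It follows that $W$ contains all states reached from rest, and $W=\mathbb R^d$. ∎

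## Appendix C. Proof of Proposition 3

Loops can be concatenated and padded with zeros. Their matrices therefore span an algebra containing $I$, and loops of some fixed length $r$ already span it. By Proposition 2, for any nonzero $f,u$ there is a loop of length $r$ whose matrix $P$ satisfies $f^TPu\ne0$.

Let $N=r+2d$. We can steer $x$ to $0$ in $d$ steps through states linear in $x$, and steer $0$ to $x'$ in $d$ steps through states linear in $x'$. For Lebesgue-almost all $x$ and $x'$, the corresponding LMS factors are invertible. Insert a loop between these two paths. It follows that, for all nonzero $f,u$, the polynomial $f^TP_{1,N}(s)u$ is not identically zero on the affine space of inputs that steer $x$ to $x'$.

For almost every value of $(x_0,x_N)$, the conditional law of $(\xi_1,\dots,\xi_N)$ has a density on this affine space. Each of these polynomials thus vanishes with conditional probability zero. By compactness of the unit sphere,

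$$\beta_\varepsilon:=\sup_{\|f\|=\|u\|=1}\mathbb P\big(|f^TP_{1,N}(s)u|<\varepsilon\mid x_0,x_N\big)\to0\quad\text{a.s. as }\varepsilon\downarrow0.$$

For $n>N$, put $Q=P_{N+1,n-N}(s)$ and let $f$ be a measurably chosen top right singular vector of $Q$. Given $(x_0,x_N)$, this vector is independent of $P_{1,N}(s)$. Moreover,

$$\|P_{1,n}(s)u\|\ge\|Q\|\,|f^TP_{1,N}(s)u|.$$

Therefore $\mathbb Eg_n(x_0)\le\mathbb E\beta_\varepsilon+\mathbb P(\varepsilon\|Q\|<2e^{n\lambda'})$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

## Appendix D. Proof of Lemma 3

*Step 1) Small and large exponents decrease.* Define

$$h_V(x)=\sup\big\{H(2c'v\|x\|^2)/v:\ v>0,\ v\notin[1/V,V]\big\}.$$

Then $h_V(x)\le2c'\|x\|^2/c_0$, and $h_V(x)\to0$ as $V\to\infty$. Hence $\mathbb Eh_V(x_1)\to0$. By (8), when $v_k\notin[1/V,V]$,

$$\log L_{k+1}-\log L_k\le\frac{h_V(x_k)+o(1)}k.\tag{17}$$

For unrestricted $v_k$, the same bound holds with $2c'\|x_k\|^2/c_0$ in place of $h_V(x_k)$.

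Thus $U_k=\log v_k$ satisfies $\limsup(U_{k+1}-U_k)\le0$. When $|U_k|>\log V$, its increment is at most $(h_V(x_k)-1+o(1))/k$. Choose $V$ with $\mathbb Eh_V(x_1)<1$. Apply Corollary A1 on $(\log V,\infty)$, and on $(a,-\log V)$ with $a\to-\infty$. This shows that $\limsup v_k\le V$, and that $\liminf v_k<1/V$ implies $v_k\to0$.

From now on assume $v_k\to0$. Then (17) eventually holds for every fixed value of $V$. Summing gives $L_k=k^{o(1)}$. By (7) and (8), $s_k\|x_k\|^2\to0$.

*Step 2) An energy inequality.* From (3),

$$\|z_{k+1}\|^2-\|z_k\|^2=\frac2k\varphi(e_k)(w_{k+1}-e_k)+\frac{\|x_k\|^2\varphi(e_k)^2}{k^2}.$$

The last term is at most $o(1)\,(1+e_k\varphi(e_k))/k$. For fixed $\rho\in(0,1)$, the subgradient inequality therefore gives

$$\|z_{k+1}\|^2-\|z_k\|^2\le\frac{2\rho}k\big[\Phi(w_{k+1}/\rho)-\Phi(e_k)+o(1)\big].\tag{18}$$

The variable $\Phi(w_{k+1}/\rho)$ is integrable because $\bar c<\infty$ and $p>2$. Summing (18) gives $\|z_k\|^2=O(\log k)$. By (7), it follows that $\|z_{k+1}-z_k\|\le k^{2/p-1+o(1)}$. In particular, the increments of both $z_k$ and $\|z_k\|^2$ tend to zero.

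*Step 3) Convergence.* As in [1, Theorem 1], the convex function $R(z)=\mathbb E\Phi(w_2-x_1^Tz)$ is uniquely minimized at zero. Indeed,

$$R(z)-R(0)=\mathbb E\big[\Phi(w_2-x_1^Tz)-\Phi(w_2)+\varphi(w_2)x_1^Tz\big].$$

The integrand is nonnegative. It is positive on $\{0<w_2<x_1^Tz\}$, an event of positive probability when $z\ne0$.

Fix $r>0$ and put $\mu_r=\min_{\|z\|=r}R(z)>R(0)$. Choose $\rho$ with $\mathbb E\Phi(w_2/\rho)<\mu_r$, and define

$$m_{k,n}=\inf_{\|z\|\ge r}\sum_{j=k}^{k+n-1}\Phi(w_{j+1}-x_j^Tz).$$

Finite convex functions that converge on a dense set converge locally uniformly [16, Theorem 10.8]. The empirical risks therefore converge locally uniformly to $R$ a.s. By convexity, their infimum over $\|z\|\ge r$ is eventually attained on $\|z\|=r$. Thus $m_{1,n}/n\to\mu_r$ a.s.

By Fatou's lemma and monotone convergence, we can choose $n$ and $M$ so that

$$X_k=\min\{m_{k,n},M\}\,\mathbb I_{\mathcal B_{k,n}(M)}\quad\text{satisfies}\quad\mathbb EX_k>n\,\mathbb E\Phi(w_2/\rho).$$

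The function $\min\{\Phi,M\}$ is uniformly continuous, and $z_j-z_k\to0$ for $k\le j<k+n$. Hence $\sum_{j=k}^{k+n-1}\Phi(e_j)\ge X_k-o(1)$ whenever $\|z_k\|>r$. At such times, (18) yields

$$\|z_{k+n}\|^2-\|z_k\|^2\le\frac{2\rho}k\Big[\sum_{j=k}^{k+n-1}\Phi(w_{j+1}/\rho)-X_k+o(1)\Big].$$

Corollary A1 on $(r^2,\infty)$ gives $\limsup\|z_k\|\le r$. Let $r\downarrow0$ along a sequence. ∎

## Appendix E. Proof of Lemma 4

*(a)* Let $\varepsilon\le1/2$. We construct a deterministic set $D_\varepsilon$ with $\mathbb P(x_k\in D_\varepsilon)\le C\varepsilon^{1/4}$ such that

$$\mathbb P(\kappa_k\le\varepsilon\mid\mathcal F_{k-1})\le C\varepsilon^{1/4}+\mathbb P(x_k\in D_\varepsilon\mid x_{k-1}).\tag{19}$$

Taking expectations gives the first claim. Integrating this tail bound for $\ell_k$ gives $\psi$.

For $d\ge2$, fix a unit vector $q$ in the range of $G$ and a unit vector $b_0\perp q$. Put

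$$D_\varepsilon=\{x:\|x\|>\varepsilon^{-1/4}\text{ or }|b_0^Tx|\le2\varepsilon^{1/4}\}.$$

Its probability is as required, since $b_0^TF^jG\ne0$ for some $j$ and hence $b_0^Tx_k$ has a bounded density.

Suppose $\kappa_k\le\varepsilon$ and $x_k\notin D_\varepsilon$. Then $\sin\angle(x_k,q)>2\sqrt\varepsilon$, so $\sin\angle(\hat u_k,q)\ge\sqrt\varepsilon$. On this last event, which belongs to $\mathcal F_{k-1}$, let $b$ be the normalized projection of $q$ onto $\hat u_k^\perp$. We have

$$\|G^Tb\|\ge\sqrt\varepsilon/C,\qquad|b^Tx_k|\le\kappa_k\|x_k\|\le\varepsilon^{3/4}.$$

Remark 1 now gives (19).

For $d=1$, take $D_\varepsilon=\{|x|>\varepsilon^{-1/4}\}$. On each half-line, $\tau_k(x)/|x|$ is nondecreasing in $|x|$. Two points on the same half-line with $|1-\tau_k|\le\varepsilon$ therefore have ratio at most $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. Outside $D_\varepsilon$, such points occupy measure at most $8\varepsilon^{3/4}$. Remark 1 again gives (19).

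*(b)* By A1'), $\varphi$ has polynomial growth, and

$$\varphi(t(1+\epsilon))=\varphi(t)\big(1+O(|\epsilon|)\big)\quad\text{for large }|t|\text{ and }|\epsilon|\le1/2.\tag{20}$$

We have $z_k-\hat z_k=x_{k-1}[\varphi(e_{k-1})-\varphi(e_{k-1}-w_k)]/(k-1)$. If $|e_{k-1}|\le k^{19}$, its norm is bounded by a power of $k$, while $\|z_k\|\ge e^{bk}$. Otherwise (20) gives

$$\|z_k-\hat z_k\|\le Ck^{-18}\|z_k-z_{k-1}\|\le Ck^{-10}\|z_k\|.$$

In both cases the first regularity condition holds for large $k$.

For $d\ge2$, the increment $z_{k+1}-z_k$ is parallel to $x_k$, so

$$\|z_{k+1}\|\ge\operatorname{dist}(z_k,\mathbb Rx_k)\ge(\kappa_k-2k^{-9})\|z_k\|\ge\kappa_k\|z_k\|/2.$$

For $d=1$ and $|x_kz_k|\le k^{10}$, the increment is bounded by a power of $k$, so $|z_{k+1}|\ge|z_k|/2$. If $|x_kz_k|>k^{10}$, then $e_k=-x_k\hat z_k(1+O(k^{-9}))$. By (20),

$$z_{k+1}/z_k=1-\tau_k(x_k)\big(1+O(k^{-9})\big).$$

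Its modulus is at least $(1-Ck^{-9})|1-\tau_k(x_k)|-Ck^{-9}\ge\kappa_k/2$. ∎

## Appendix F. Proof of Lemma 5

*Case $c<\infty$.* Set

$$E_k=\mathcal B_{k,n}(M)\cap\{\|P_{k,n}(cv)\hat u_k\|\ge2e^{n\lambda'}\}.$$

Since $\hat u_k$ is $\mathcal F_{k-1}$-measurable, Proposition 3 and the Markov property give (a) when $n$ and then $M$ are large.

Take $\delta\le v/2$ from Lemma 2 with $\eta=1/2$. At a regular time, $z_k/\|z_k\|-\hat u_k=O(k^{-9})$. Also, $P_{k,n}(cv)$ is bounded on $E_k$. For large $k$ it follows that

$$\|z_{k+n}\|/\|z_k\|\ge2e^{n\lambda'}-1\ge e^{n\lambda'}.$$

*Case $c=\infty$.* Take $n=d+1$ and $\delta=v/2$. Let $E_k$ be the event that $\mathcal B_{k,n}(M)$ occurs, that $\sum_{j=k}^{k+d-1}x_jx_j^T\ge I/M$, and that

$$\kappa_j\ge1/M,\qquad\|G^Tx_j\|\ge1/M,\qquad|x_j^T\hat u_j|\ge\|G^T\hat u_j\|/M\qquad(k\le j\le k+d).$$

The determinant $\det[x_1,\dots,x_d]$ is a polynomial in $(x_0,\xi_1,\dots,\xi_d)$. It is nonzero on the trajectory $x_j=q_j$ from Appendix B, and hence is nonzero a.s. Also, $G^Tx_j\ne0$ a.s. These facts, Remark 1, Lemma 4(a), and the Markov property give (a) for large $M$.

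Suppose (b) fails along a sequence of instances with $k\to\infty$. Each ratio $\|z_{j+1}\|/\|z_j\|$ in the block is at least $1/(2M)$, and their product is bounded. Each ratio is therefore bounded. Write

$$u_j=\frac{z_j}{\|z_j\|},\qquad\gamma_j=\frac{\varphi(e_j)}{j\|z_j\|},\qquad\frac{z_{j+1}}{\|z_j\|}=u_j+\gamma_jx_j.\tag{21}$$

Since $\|x_j\|$ is bounded below, $\gamma_j$ is bounded.

If $|x_j^Tu_j|$ stayed bounded away from zero along a subsequence, then $|e_j|$ would be comparable to $\|z_j\|\ge e^{vj/2}$. Since $c=\infty$, this would force $|\gamma_j|\to\infty$. Hence $x_j^Tu_j\to0$ for $k\le j\le k+d$. Regularity and the definition of $E_k$ then give $G^Tu_j\to0$.

Multiplying the last identity in (21) by $G^T$ shows that $\gamma_j\to0$ for $j<k+d$. Thus $u_j-u_k\to0$, and $x_j^Tu_k\to0$ for $k\le j<k+d$. This contradicts $\sum_{j=k}^{k+d-1}x_jx_j^T\ge I/M$. ∎

## Appendix G. Proof of Lemma 6

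Choose $\lambda'\in(v,\lambda(cv))$ and put $\mu=(\lambda'-v)/4$. Choose $B>0$ with $\mathbb E\psi(x_0)/B<\mu$. Apply Lemma 5 with $\beta=\mu/(\lambda'+B)$, and decrease $\delta$ so that $\delta\le\mu$. Fix $\varepsilon>0$ with $(n+2)\varepsilon<\delta/2$. Define

$$Y_k=n(\lambda'+B)\,\mathbb I_{E_k^c}+\frac1B\sum_{j=k}^{k+n-1}\ell_j^2.$$

By Lemmas 4(a) and 5(a), these variables have uniformly bounded second moments. Their conditional means given $\mathcal F_{k-1}$ are bounded by a fixed function of $x_{k-1}$ with mean below $2n\mu$.

Lemma A2, Lemma 4(a), and Chebyshev's inequality now provide $\pi_m\to0$, independent of the solution, with the following property. Outside an event of probability at most $\pi_m$, the events $\mathcal B_{k-1,2}(k)$ and $\{\kappa_k\ge2k^{-8}\}$ occur for all $k\ge m$, and

$$\sum_{k=j}^{j'}\frac{Y_k-2n\mu}k\le\varepsilon\qquad(j'\ge j\ge m).\tag{22}$$

We may assume $m$ is large, taking $\pi_m=1$ otherwise.

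Work outside the exceptional event and suppose (10) holds. We apply Lemma A1 from time $i$, with

$$U_k=-k^{-1}\log\|z_k\|,\qquad a=-v-\delta,\qquad b=-v+\delta.$$

Its initial condition follows from $U_i\le-v+\delta/2$.

As long as $U_i,\dots,U_k<b$, Lemma 4(b) shows inductively that these times are regular and that $\|z_{k+1}\|\ge k^{-8}\|z_k\|$. The induction starts from the second bound in (10). Therefore

$$U_{k+1}\le\max\{U_k,a\}+\frac{|a|+8\log k}{k+1},$$

which gives (i).

Under the hypotheses of (ii), we have

$$\log\frac{\|z_{k+n}\|}{\|z_k\|}\ge n\lambda'-Y_k.$$

On $E_k$ this follows from Lemma 5(b). On $E_k^c$ it follows from regularity and $\ell_j\le B+\ell_j^2/B$. Hence, for $k\ge5n$,

$$U_{k+n}-U_k\le\frac{Y_k-n\lambda'+n(v+\delta)}{k+n}\le\frac{Y_k-3n\mu}{k+n}\le\frac{Y_k-\frac52n\mu}k.$$

This is (ii) with $\zeta_k=Y_k-\frac52n\mu$. Inequality (22) is (iii), with $n\mu/2$ in place of $\mu$. Lemma A1 gives $\limsup U_k\le a+(n+1)\varepsilon<-v-\delta/2$. ∎
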